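\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Exact equilibria and the regularity of the distribution\\ of consumers in pure Hotelling games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We fix a density of consumers on a network and study the set of numbers $n$ for which the pure Hotelling game with $n$ players has an exact equilibrium in pure strategies. On a segment, for a density with full support, we show that every equilibrium with at least three players is the image by the quantile function of an equilibrium of the uniform game. On any network, if the density is positive, non-constant and has a concave modulus of continuity $\omega$, the sum of $1/n$ over the elements $n\le N$ of the set is at most $9\log(N\omega(1/N))+O(1)$, and the set is finite if the density is Lipschitz. For every such modulus weaker than Lipschitz, we construct densities for which the sum is at least $(1-o(1))\log(N\omega(1/N))$. Finally, we give a density with values in $\{0,1\}$ which is not a step function and has an exact equilibrium for every large $n$.
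\end{abstract}

\section{Introduction}

\subsection{Exact and approximate equilibria in pure Hotelling games}

In the pure version of the model of \cite{hotelling}, prices are fixed, each seller chooses a location, and each consumer buys from the nearest seller. With uniformly distributed consumers on a network, an equilibrium in pure strategies exists as soon as there are enough sellers. \cite{fournier16} showed that for a positive Lipschitz density the same is true of multiplicative $\epsilon$-equilibria.

Exact equilibria appear twice in that paper, with opposite conclusions. An increasing affine density on the segment has none for any $n\ge3$. The step functions that serve to approximate the density have one for every large $n$. This suggests a question: \emph{for how many values of $n$ can a given non-uniform density have an exact equilibrium, and are step functions the only densities for which all large values occur?}

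We first show that exact equilibria are much more rigid than their definition suggests. Fournier observes that the quantile image of an equilibrium of the uniform game is usually not an equilibrium. We prove that on the segment, for a density with full support and $n\ge3$, \emph{nothing else} can be one. The density thus decides which of the uniform equilibria survive, but it has no influence on their payoffs.

We then count, on an arbitrary network, the values of $n$ for which an equilibrium exists. For positive, continuous, non-constant densities, the largest possible count is determined, up to a factor $9$, by the distance between the modulus of continuity and the Lipschitz one. In particular, the Lipschitz condition is the exact frontier. It leaves only finitely many values of $n$, whereas every weaker concave modulus allows infinitely many. Some positive, continuous, non-constant densities have an exact equilibrium for a set of $n$ of logarithmic density one.

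The second half of the question has a negative answer if the density may vanish: removing the consumers from a suitable Cantor set of positive length preserves existence for all large $n$.

Subsection \ref{ss:lit} reviews earlier work and Section \ref{s:model} sets up the game. The results are stated in Section \ref{s:results}, illustrated in Section \ref{s:examples} and proved in Section \ref{s:proofs}. One computation is left to the Annex.

\subsection{Literature}\label{ss:lit}

We begin with the uniform distribution. \cite{eaton75} describe the equilibria on the segment, which exist for all $n\neq3$. Existence on networks for large $n$ is due to \cite{palvolgyi11} and \cite{fournier19}, and \cite{fournier16} adapts their construction to step densities. Our Lemma \ref{l:assemble} is a variant of these constructions, and its optional players are the redundant players of \cite{fournier19}. The new feature is that it accepts pieces on which the density is not constant.

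We turn to exact equilibria with other distributions. On the segment, \cite{eaton75} give first-order conditions and deduce that $n$ cannot exceed twice the number of modes of the density. This says nothing about densities with infinitely many modes. Proposition 6 of \cite{fournier16} shows that four players must stand in pairs at the first and third quartiles. It is the closest precedent of Theorem \ref{t:quantile}, which extends it to every $n$. \cite{bhaskar26} reduce the verification of an equilibrium to a local and a global best-reply condition, which Lemma \ref{l:test} parallels, and derive algorithms. For distributions with finite support, \cite{frongillo26} prove existence for all large $n$. We know of no earlier non-constant continuous density on a connected network with exact equilibria for infinitely many $n$.

Other papers weaken the notion of equilibrium. \cite{osborne86} study mixed strategies, and \cite{bhaskar25} bound the best additive approximation. The three-player bounds of the latter and of \cite{fournier16} add up the masses that the middle player can reach, and Lemma \ref{l:chain} performs such a summation along a whole chain of players. The successive corrections at separated scales in Subsection \ref{ss:lower} are in the spirit of \cite{nash54}.

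\section{The game $\HH(n,G,f)$}\label{s:model}

\subsection{The network and the normal form}

The model is that of \cite{fournier16}. The network $G$ is a finite connected metric graph without loops, with the shortest-path distance $d$. An edge $e$ is identified with $[0,\lambda_e]$, and an \emph{interval} is always contained in an edge. A \emph{leaf} is a vertex of degree $1$, and points interior to an edge have degree $2$. Consumers follow a measure $\mu$ with density $f\ge0$ and total mass $L\in(0,\infty)$.

In $\HH(n,G,f)$, the players choose points $x_1,\dots,x_n\in G$. Each consumer is divided equally among the nearest occupied points. The mass attracted by a point is divided equally among the players who occupy it, and $p_i$ denotes the share of player $i$. \emph{Equilibrium} always means exact Nash equilibrium in pure strategies. We study
$$\N(f):=\{n\ge2:\ \HH(n,G,f)\text{ has an equilibrium}\},\qquad h_f(N):=\sum_{n\in\N(f),\ n\le N}\frac1n .$$
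The limit of $h_f(N)/\log N$, when it exists, is the logarithmic density of $\N(f)$.

\subsection{Windows and balanced intervals}

\begin{definition}
A \emph{window} of an interval $I$ is a subinterval of half its length. The interval $I$ is \emph{bisected} if its left and right halves have equal masses. It is \emph{balanced} if no window has mass larger than $\mu(I)/2$, and \emph{flat} if $f$ is almost everywhere constant on it.
\end{definition}

Flat intervals are balanced, and balanced intervals are bisected. If $a<b$ are occupied and no point between them is, we call $[a,b]$ a \emph{gap}. A player who moves to $y\in(a,b)$ attracts the window $[\frac{a+y}2,\frac{y+b}2]$. Every window of the gap arises in this way, or as a limit when $y\to a$ or $y\to b$.

On a given edge, let $F(x):=\mu([0,x])$. If every non-degenerate subinterval has positive mass, which we call \emph{full support}, then $F$ has a continuous increasing inverse $Q$, the \emph{quantile function}. We call $u=F(x)$ the mass coordinate. The interval $[Q(v),Q(v+2\theta)]$ is balanced if and only if
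\begin{equation}\label{e:bal}
Q(u+\theta)-Q(u)\ \ge\ \tfrac12\big(Q(v+2\theta)-Q(v)\big)\qquad\text{for all }u\in[v,v+\theta].
\end{equation}
Indeed, a window of mass larger than $\theta$ exists exactly when some subinterval of mass $\theta$ is shorter than a window. Note that \eqref{e:bal} is linear in $Q$.

\section{Existence of exact equilibria in $\HH(n,G,f)$}\label{s:results}

Our first theorem describes all equilibria on the segment. We write $\mathbf 1$ for the uniform density.

\begin{theorem}[Equilibria are quantiles of uniform equilibria]\label{t:quantile}
Let $f$ be a density of mass $1$ with full support on $[0,1]$. Let $n\ge3$, $x_1\le\dots\le x_n$ and $u_i:=F(x_i)$. Then $\boldsymbol x$ is an equilibrium of $\HH(n,[0,1],f)$ if and only if:
\begin{enumerate}[(a)]
\item $\boldsymbol u$ is an equilibrium of $\HH(n,[0,1],\mathbf 1)$;
\item $[x_{i-1},x_{i+1}]$ is balanced for $1<i<n$;
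\item every gap is bisected and has no window of mass larger than $u_1$.
\end{enumerate}
In that case, every player has the same payoff in the two games.
\end{theorem}

\begin{remark}\label{r:uniform}
The uniform equilibria with $n\ge3$ are known \citep{eaton75}. Let $\theta$ be the smallest payoff. No point has three players, $u_1=u_2=\theta$ and $u_{n-1}=u_n=1-\theta$. Paired players get $\theta$ and the others at most $2\theta$. Gaps have length at most $2\theta$, with equality next to a pair. Hence $n\ge4$ and $\frac1{2n-4}\le\theta\le\frac1n$. By Theorem \ref{t:quantile}, all this holds in the mass coordinate for every density with full support.
\end{remark}

A \emph{modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. A function \emph{has modulus} $\omega$ if $|f(x)-f(y)|\le C\omega(d(x,y))$ for some constant $C$.

\begin{theorem}[How many values of $n$]\label{t:count}
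Let $G$ be any network and $\omega$ a modulus.
\begin{enumerate}[(i)]
\item Suppose that on some interval $f$ is positive, non-constant and has modulus $\omega$. Then, as $N\to\infty$,
$$h_f(N)\le 9\log\big(N\omega(1/N)\big)+O(1).$$
If $\omega(t)=t$, then $\N(f)$ is finite.
\item Suppose that $\omega(t)/t\to\infty$ as $t\to0$. Then every positive continuous function on $G$ is a uniform limit of positive non-constant densities $f$ with modulus $\omega$ such that
$$h_f(N)\ge(1-o(1))\log\big(N\omega(1/N)\big)$$
and such that $\N(f)$ has upper natural density $1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:cases}
On any network, the following statements hold.
\begin{enumerate}[(a)]
\item Let $f$ be positive and Lipschitz on each of finitely many intervals that partition $G$. If $f$ is constant on each of them, $\N(f)$ contains all large integers. Otherwise $\N(f)$ is finite.
\item Let $0<\alpha<1$. The supremum of $\limsup_N h_f(N)/\log N$ over positive non-constant $\alpha$-H\"older densities lies between $1-\alpha$ and $9(1-\alpha)$.
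\item There are positive, continuous, non-constant densities for which $\N(f)$ has logarithmic density $1$.
\end{enumerate}
\end{corollary}

\begin{theorem}[Step functions are not the only ones]\label{t:cantor}
Let $G$ be any network, $e$ an edge and $0<\delta<\lambda_e$. There is a compact nowhere dense set $Z\subset e$ of Lebesgue measure $\delta$ with the following property. If $f$ is the indicator function of $G\setminus Z$, then $\HH(n,G,f)$ has an equilibrium for every large enough $n$.
\end{theorem}

This density has full support, and it does not coincide almost everywhere with a step function.

\begin{remark}
Two points are left open. We do not know the best constant in Theorem \ref{t:count}(i), which lies in $[1,9]$. Nor do we know whether a positive, continuous, non-constant density can have an equilibrium for \emph{all} large $n$. Corollary \ref{c:cases}(b) excludes this for H\"older exponents above $8/9$.
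\end{remark}

\begin{proof}[Sketch of the proofs]
Each player must get at least half of the mass between his two neighbors. Summed between two pairs of players, these inequalities leave no slack, so all of them are equalities. This gives Theorem \ref{t:quantile} (Subsection \ref{ss:quantile}).

An equilibrium with smallest payoff $\theta$ therefore forces many second differences of $Q$ at scale $\theta$ to vanish. If $Q$ is not affine, its curvature must then be larger by a fixed factor at scale $\theta/2$, and the modulus limits how often this can happen (Subsection \ref{ss:upper}).

Conversely, a partition of $G$ into balanced intervals of mass $2\theta$ and a few long flat intervals yields equilibria for almost all $n$ between $L/2\theta$ and $L/\theta$ (Subsection \ref{ss:assemble}). We split the jumps of a step function into smaller and smaller ones without destroying these partitions (Subsection \ref{ss:lower}). For Theorem \ref{t:cantor}, we find such partitions along a sequence of scales whose ratios stay below $2$ (Subsection \ref{ss:cantor}).
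\end{proof}

\section{A few examples}\label{s:examples}

In this section $G=[0,1]$ and $L=1$. The first example shows that the finite set in Theorem \ref{t:count}(i) can be arbitrarily large, even for analytic densities close to $\mathbf 1$.

\begin{proposition}
If $k\ge2$, $0<a<1$ and $f(x)=1-a\cos(2\pi kx)$, then $\N(f)$ contains $k+2,\dots,2k$.
\end{proposition}

\begin{proof}
Put two players at the first and last modes, and one or two at each other mode. The modes are fixed by $F$, and this profile is an equilibrium of the uniform game. Each gap is symmetric and its heaviest windows are its two halves, of mass $1/2k=u_1$. In an interval made of two gaps, all windows have the same mass. Theorem \ref{t:quantile} applies.
\end{proof}

Proposition 5 of \cite{fournier16} destroys all equilibria with $n\ge3$ by a small perturbation of $\mathbf 1$. Two parameters suffice to do so near any positive continuous density, however many modes it has.

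\begin{proposition}
Let $f$ be positive and continuous. For small $(s,t)$, let $f_{s,t}$ be the density with quantile function $Q(u)+s(u^2-u)+t(u^3-u)$. Then $\N(f_{s,t})=\{2\}$ for almost every small $(s,t)$.
\end{proposition}

\begin{proof}
Two players at the median form an equilibrium. Suppose that there is an equilibrium with $n\ge3$. By Remark \ref{r:uniform}, its first and last gaps are $[\theta,3\theta]$ and $[1-3\theta,1-\theta]$ in the mass coordinate, for some $\theta\in(0,\frac14]$. They are bisected, so
$$Q(v-\theta)+Q(v+\theta)-2Q(v)+2\theta^2(s+3vt)=0\qquad\text{for }v=2\theta\text{ and }v=1-2\theta .$$
For $\theta<\frac14$, these equations determine $(s,t)$ as a $C^1$ function of $\theta$. For $\theta=\frac14$ they define a line. A $C^1$ curve and a line have measure zero.
\end{proof}

The last example shows that a light step is an obstacle for a correspondingly large number of players. This is why Theorem \ref{t:cantor} cannot be obtained by simply adding lighter and lighter steps.

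\begin{proposition}
Let $f$ be a positive step function with distinct values on adjacent steps. Suppose that the smallest mass $\beta$ of a step is attained by a step other than the first and the last. Then $\lfloor2/\beta\rfloor+1\notin\N(f)$.
\end{proposition}

\begin{proof}
For this value of $n$, Remark \ref{r:uniform} gives $\beta/4<\theta<\beta/2$. So there is no jump in $[0,x_1]$ or $[x_n,1]$, and at most one in each gap. An interval with exactly one jump in its interior is not bisected. By Theorem \ref{t:quantile}(c), all jumps are therefore at occupied points, and by Theorem \ref{t:quantile}(b) these points carry pairs. The step of mass $\beta$ then begins and ends with a gap of mass $2\theta$. Hence $\beta=2\theta$ or $\beta\ge4\theta$, a contradiction.
\end{proof}

\section{Proofs of the theorems}\label{s:proofs}

\subsection{The structure of equilibria}\label{ss:quantile}

The first three lemmas hold on any network and for any density.

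\begin{lemma}\label{l:basic}
Let $\theta$ be the smallest payoff in an equilibrium. All payoffs are at most $2\theta$, so that $L/2n\le\theta\le L/n$. If an open interval contains no player, its windows have mass at most $\theta$, so its own mass is at most $2\theta$.
\end{lemma}

\begin{proof}
Let $i$ be a player with payoff $\theta$. If he joins another point, occupied by $j$ and $k-1$ others, the mass attracted by that point does not decrease. Thus $\theta\ge kp_j/(k+1)\ge p_j/2$. If he moves to a point $y$ of an empty interval $(a,b)$, he gets at least the window $[\frac{a+y}2,\frac{y+b}2]$. The two halves are limits of these windows.
\end{proof}

\begin{lemma}\label{l:test}
A profile is an equilibrium if, for some $\theta>0$, it has the following properties.
\begin{enumerate}[(i)]
\item The occupied vertices are exactly those that are not leaves. Every occupied point $z$ carries $\deg(z)$ players, except that points interior to edges may carry a single player.
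\item Every payoff is at least $\theta$.
\item The windows of all gaps have mass at most $\theta$. So does the interval between each leaf and the nearest occupied point.
\item Each single player has a neighbor on both sides in his edge, and his payoff is at least the mass of every window of the interval between these neighbors.
\end{enumerate}
\end{lemma}

\begin{proof}
Remove player $i$. All vertices other than leaves remain occupied, and each occupied point $z$ still has at least $\deg(z)-1$ players. The rest of $G$ consists of gaps whose windows have mass at most $p_i$, and of intervals that end at a leaf and have mass at most $p_i$. So player $i$ gets at most $p_i$ at an unoccupied point. An occupied point $z$ attracts $\deg(z)$ intervals, each of mass at most $p_i$, and he would share them among at least $\deg(z)$ players.
\end{proof}

The next lemma is the source of all the rigidity in this paper.

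\begin{lemma}\label{l:chain}
In an equilibrium, let $z<z'$ be points of an edge that each carry at least two players. Assume either that $G$ is a segment, or that the edge has occupied points to the left of $z$ and to the right of $z'$. Number the players in $[z,z']$ so that $x_1\le\dots\le x_s$. Then every gap in $[z,z']$ is bisected, and for $1<i<s$ the interval $[x_{i-1},x_{i+1}]$ is balanced and has mass $2p_i$.
\end{lemma}

\begin{proof}
An occupied point of $[z,z']$ attracts an interval, with masses $\alpha$ and $\beta$ on its two sides. By Lemma \ref{l:basic}, $\alpha+\beta>0$. If the point carries $k\ge2$ players, a small move gives one of them a payoff arbitrarily close to $\max(\alpha,\beta)$. Hence $(\alpha+\beta)/k\ge\max(\alpha,\beta)$, that is,
\begin{equation}\label{e:pair}
k=2\quad\text{and}\quad\alpha=\beta .
\end{equation}
Put $b_i:=(x_i+x_{i+1})/2$. By \eqref{e:pair}, for $1<i<s$ we have $x_{i-1}<x_{i+1}$ and $p_i=F(b_i)-F(b_{i-1})$, whether player $i$ is single or paired.

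Player $i$ can move anywhere in $(x_{i-1},x_{i+1})$. So $p_i$ is at least the mass of every window of $[x_{i-1},x_{i+1}]$, including its two halves. Define
$$D_i:=F(b_i)-\tfrac12\big(F(x_i)+F(x_{i+1})\big),\qquad1\le i<s .$$
Then
$$D_i-D_{i-1}=p_i-\tfrac12\,\mu([x_{i-1},x_{i+1}])\ \ge\ 0 .$$
But $D_1=D_{s-1}=0$, because $x_1=x_2$ and $x_{s-1}=x_s$. So all the $D_i$ vanish, which says that the gaps are bisected. It also gives $p_i=\frac12\mu([x_{i-1},x_{i+1}])$, and no window of this interval is heavier than $p_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:quantile}]
Let $\boldsymbol x$ be an equilibrium with smallest payoff $\theta$. We have $x_1=x_2$, since otherwise player $1$ gains by moving to the right. Likewise $x_{n-1}=x_n$. The argument for \eqref{e:pair} applies to every occupied point, so no point has three players and $x_1<x_n$. Lemma \ref{l:chain} with $z=x_1$ and $z'=x_n$ gives (b) and shows that the gaps are bisected.

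By \eqref{e:pair}, $p_1=u_1$. Any player can get a payoff arbitrarily close to $u_1$ just to the left of $x_1$, so $u_1=\theta$. Likewise $1-u_n=\theta$. With Lemma \ref{l:basic}, this proves (c).

Since the gaps are bisected, $F$ maps the midpoint of each gap of $\boldsymbol x$ to the midpoint of the corresponding gap of $\boldsymbol u$. The payoffs of $\boldsymbol x$ and $\boldsymbol u$ therefore coincide. The gaps of $\boldsymbol u$ have length at most $2\theta$, and condition (iv) of Lemma \ref{l:test} is automatic for the uniform density. That lemma gives (a).

Conversely, assume (a), (b) and (c). Apply what we have just proved to the uniform density. The profile $\boldsymbol u$ has a pair at each extreme and no point with three players, and its smallest payoff is $u_1=1-u_n>0$. By (c), the payoffs of $\boldsymbol x$ are those of $\boldsymbol u$. In particular, a single player $i$ gets $\frac12(u_{i+1}-u_{i-1})$. Conditions (b) and (c) now give the hypotheses of Lemma \ref{l:test} for $\boldsymbol x$, with $\theta=u_1$.
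\end{proof}

\subsection{The upper bound}\label{ss:upper}

We prove Theorem \ref{t:count}(i). Multiplying $f$ by a constant, we assume $L=1$. Write $\Lambda(t):=\omega(t)/t$. By concavity, $\Lambda$ is non-increasing and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$.

Inside the interval of the statement, and away from its endpoints, choose three disjoint compact intervals $I^-<I^0<I^+$ on each of which $f$ is non-constant. Let $M:=F(I^0)$. On $M$, the quantile function $Q$ is $C^1$, and $Q'=1/(f\circ Q)$ is non-constant and has modulus $\omega$. Choose $P\in\{Q,-Q\}$ which is not concave on $M$.

\begin{lemma}\label{l:net}
There is $n_0$ with the following property. If $\theta$ is the smallest payoff of an equilibrium with $n\ge n_0$ players, then every subinterval of $M$ of length at least $6\theta$ contains an interval $[v-h,v+h]$ with
$$h\ge\theta\qquad\text{and}\qquad P(v-h)+P(v+h)=2P(v).$$
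\end{lemma}

\begin{proof}
By Lemma \ref{l:basic}, in a fixed neighborhood of $I^-\cup I^0\cup I^+$ the empty intervals have length $O(1/n)$. Suppose that all players in $I^-$ are single. The first-order condition of each of them says that $f$ takes the same value at the two ends of the interval that he attracts. Then $f$ is constant on an $O(1/n)$-dense subset of $I^-$, which is impossible for large $n$.

So $I^-$ contains a point with at least two players, and so does $I^+$. For large $n$, Lemma \ref{l:chain} applies between these points. Given the subinterval, take the first player $j$ whose mass coordinate lies in it. Since empty intervals have mass at most $2\theta$, the mass coordinate of player $j+2$ also lies in it. The interval $[x_j,x_{j+2}]$ is balanced, hence bisected, and its mass is $2p_{j+1}\ge2\theta$.
\end{proof}

We now measure the curvature of $P$ at a given scale. For $a\le b\le c$ in $M$, let $T(a,b,c)$ be the height at $b$ of the chord of $P$ over $[a,c]$, minus $P(b)$. We set $T=0$ if $a=c$. Let $\Pi(a,b,c):=(b-a)(c-b)$, which is the same quantity for the function $u^2$. For $s>0$, define
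$$A(s):=\max_{a\le b\le c}\ \frac{T(a,b,c)}{\Pi(a,b,c)+s^2}.$$
The function $A$ is non-increasing, and it is positive because $P$ is not concave.

\begin{lemma}\label{l:growth}
There is a constant $C$ such that $A(s)\le C\Lambda(s)$ for all $s>0$. Moreover, if $\theta$ is as in Lemma \ref{l:net} and $0<\theta'<\theta$, then
\begin{equation}\label{e:growth}
A(\theta')\ \ge\ \frac{10}{9+(\theta'/\theta)^2}\,A(\theta).
\end{equation}
\end{lemma}

\begin{proof}
For $a<b<c$, $T$ equals $\Pi/(c-a)$ times the difference between the mean slopes of $P$ on $[b,c]$ and on $[a,b]$. Hence $T\le C\Pi\Lambda(c-a)$. This is at most $C\Pi\Lambda(s)$ if $c-a\ge s$, and at most $Cs^2\Lambda(s)$ otherwise. The first claim follows.

Fix $s\in(\theta',\theta)$, let $(a,b,c)$ attain $A:=A(s)$, and put $H(u):=P(u)-Au^2$. For any triple, the chord of $H$ exceeds $H$ at the intermediate point by $T-A\Pi$. This excess is at most $As^2$, with equality for $(a,b,c)$. Subtract an affine function so that $H(a)=H(c)=0$. Then
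$$-As^2\le H\le0\quad\text{on }[a,c].$$
The lower bound comes from the triples $(a,y,c)$. If $H(y)>0$ for some $y\in(a,c)$, then $(y,b,c)$ or $(a,b,y)$ would have a larger excess than $(a,b,c)$, which proves the upper bound.

If $[v-h,v+h]\subset[a,c]$ and $P(v-h)+P(v+h)=2P(v)$, then
$$Ah^2=H(v)-\tfrac12\big(H(v-h)+H(v+h)\big)\le As^2,$$
so $h<\theta$. By Lemma \ref{l:net}, $c-a<6\theta$, and thus $\Pi:=\Pi(a,b,c)\le9\theta^2$. Using this triple in the definition of $A(\theta')$, we get
$$A(\theta')\ge A(s)\,\frac{\Pi+s^2}{\Pi+\theta'^2}\ge A(\theta)\,\frac{9\theta^2+s^2}{9\theta^2+\theta'^2}.$$
Letting $s$ increase to $\theta$ gives \eqref{e:growth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:count}(i)]
For each $n\in\N(f)\cap[n_0,N]$, choose an equilibrium and record its smallest payoff. Let $\theta_1>\dots>\theta_k\ge1/2N$ be the distinct values obtained, and put $\theta_{k+1}:=\theta_k/2$.

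By Lemma \ref{l:basic}, all these $n$ lie in $U:=\bigcup_{j\le k}[1/2\theta_j,1/\theta_j]$. A component $[x,y]$ of $U$ contributes at most $1/x+\log(y/x)$ to the harmonic sum. The left endpoints of the components are at least $1/2$, and each is at least twice the previous one. Therefore
$$h_f(N)\le O(1)+\sum_{j\le k}\min\{\log2,\ \log(\theta_j/\theta_{j+1})\}.$$
The function $\chi(t):=\log\big(10/(9+e^{-2t})\big)$ is concave and increasing. It satisfies $\chi(0)=0$ and $\chi(\log2)=\log\frac{40}{37}>\frac19\log2$. Hence $\min\{\log2,t\}\le9\chi(t)$ for $t\ge0$. By Lemma \ref{l:growth}, the sum above is at most
$$9\log\frac{A(\theta_{k+1})}{A(\theta_1)}\le9\log\frac{C\Lambda(1/4N)}{A(1)}\le9\log\big(N\omega(1/N)\big)+O(1).$$

If $\N(f)$ is infinite, there are smallest payoffs $\theta_j$ with $\theta_{j+1}\le\theta_j/2$ for all $j$. By \eqref{e:growth}, $A$ is then unbounded. This is impossible when $\omega(t)=t$.
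\end{proof}

\subsection{Assembling an equilibrium}\label{ss:assemble}

Both constructions rest on the following lemma.

\begin{lemma}\label{l:assemble}
Let $\theta>0$. Suppose that $G$ is the union of $\kappa$ closed intervals with disjoint interiors, each of one of two types:
\begin{enumerate}[1/]
\item balanced, of mass $2\theta$, with no leaf as an endpoint;
\item flat, of mass at least $(4+\ell)\theta$, where $\ell$ is the number of leaves among its endpoints.
\end{enumerate}
Then $\N(f)$ contains every integer $n$ with $\frac L{2\theta}+3\kappa\le n\le\frac L\theta-2\kappa$.
\end{lemma}

\begin{proof}
At each leaf, split off an interval of mass $\theta$ and place one player at its other end. Give each remaining piece one player at each of its ends. A point $z$ where pieces meet then has $\deg(z)$ players.

Consider a remaining piece of type 2, of mass $B\ge4\theta$, and let $t:=\lfloor B/2\theta\rfloor\ge2$. Cut it into $t$ intervals of mass $2\theta$ and, if $B>2t\theta$, one lighter interval, placed second from the left. Put one player at each cut. At any cut between two intervals of mass $2\theta$, we may add a second player. The number of players given to the piece can thus be any integer from $\lceil B/2\theta\rceil+1$ to $2t$.

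We check the hypotheses of Lemma \ref{l:test}. Every gap is balanced and has mass at most $2\theta$. A point $z$ with $\deg(z)$ players attracts mass $\theta$ in each direction. The interval between the neighbors of a single player is flat and has mass at least $2\theta$. His payoff is half of this mass, which is also the mass of each window. So all these profiles are equilibria.

An original piece of mass $B'$, counted with its leaf intervals, receives at most $B'/2\theta+3$ players with the smallest choice, and at least $B'/\theta-2$ with the largest. Every intermediate total is attained.
\end{proof}

\subsection{Continuous densities with many equilibria}\label{ss:lower}

We prove Theorem \ref{t:count}(ii). The construction takes place edge by edge in the mass coordinate. A \emph{kink} of a piecewise affine function is a point $z$ where its slope has a jump $J(z)\neq0$.

\subsubsection{Description of the density}

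Let $f_0$ be positive and continuous, and let $\eta>0$. Choose a positive step function $g$ within $\eta/2$ of $f_0$, which is constant in a neighborhood of each vertex and has at least one jump. Let $L$ be its total mass, $Q_0$ its quantile function on each edge, and $J_0$ a bound on the jumps of $Q_0'$. Since $f_0$ is uniformly continuous, we can choose $g$ with $J_0$ so small that every number within $2J_0$ of a value of $Q_0'$ is positive, with an inverse within $\eta/2$ of the corresponding value of $g$.

Let $w_0$ be the smallest mass of a step, steps being taken within edges, and put $r_0:=w_0/20$. Multiplying $\omega$ by a constant, which does not affect the statement, we assume $\omega(r_0)=J_0$.

Given $r_k$, put $J_k:=\omega(r_k)$ and $\Lambda_k:=\Lambda(r_k)$. Let $r_{k+1}$ be the largest $r$ such that
\begin{equation}\label{e:rk}
\omega(r)\le J_k/2\qquad\text{and}\qquad\Lambda(r)\ge100(k+1)\Lambda_k .
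\end{equation}
It exists because $\omega(r)\to0$ and $\Lambda(r)\to\infty$ as $r\to0$. One of the two inequalities is an equality at $r_{k+1}$. Set
$$m_k:=\lceil4J_k/J_{k+1}\rceil,\qquad w_{k+1}:=r_k/m_k .$$
Then $8\le m_k\le5J_k/J_{k+1}$, and so
\begin{equation}\label{e:wk}
\frac{w_{k+1}}{r_{k+1}}\ \ge\ \frac{\Lambda_{k+1}}{5\Lambda_k}\ \ge\ 20(k+1).
\end{equation}

Let $\varphi_k$ be the function that vanishes outside $[0,r_k]$, equals $t(1-t/r_k)^2$ at the points $t=jw_{k+1}$ for $0\le j\le m_k$, and is affine between them. Define
\begin{equation}\label{e:Qk}
Q_{k+1}(u):=Q_k(u)-\sum_{z\text{ kink of }Q_k}J(z)\,\varphi_k\big(\sgn J(z)\cdot(u-z)\big).
\end{equation}

Near a kink $z$, $Q_k$ is an affine function plus $J(z)\,t_+$, where $t=\sgn J(z)\cdot(u-z)$ and $t_+=\max(t,0)$. The operation \eqref{e:Qk} replaces $t_+$ by $t_+-\varphi_k(t)$. Write $m=m_k$. The function $s(1-s)^2$ has first derivative bounded by $1$ and second derivative bounded by $4$ on $[0,1]$. Hence $|\varphi_k'|\le1$, and the jumps $c_j$ of the slope of $t_+-\varphi_k(t)$ at the points $jw_{k+1}$ satisfy
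\begin{equation}\label{e:cj}
c_0=1-\Big(1-\frac1m\Big)^2>0,\qquad c_m=-\frac1m\Big(1-\frac1m\Big)<0,\qquad|c_j|\le\frac4m\quad(0\le j\le m).
\end{equation}

By induction, using $w_k\ge20r_k$, the terms in \eqref{e:Qk} have disjoint supports, the affine pieces of $Q_k$ have length at least $w_k$, and the jumps of $Q_k'$ are at most $J_k$ in absolute value. Also $\|Q'_{k+1}-Q'_k\|_\infty\le J_k$. So the right derivatives $Q_k'$ converge uniformly to a function $q$ with $\|q-Q_k'\|_\infty\le2J_k$, and $Q_k$ converges to a primitive $Q$ of $q$.

Let $t=|u-u'|\in[r_{k+1},r_k]$. Comparing $q$ with $Q'_{k+1}$, we obtain
$$|q(u)-q(u')|\le\Big(\frac t{w_{k+1}}+1\Big)J_{k+1}+4J_{k+1}\le5t\Lambda_k+5J_{k+1}\le10\,\omega(t).$$
Thus $q$ has modulus $\omega$, and it is positive by the choice of $J_0$. We define $f:=1/(q\circ Q^{-1})$, the density with quantile function $Q$.

The next lemma says that all later corrections together keep the support and the sign of the first one. It is proved in the Annex.

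\begin{lemma}\label{l:sign}
For every $k$, the function $Q-Q_k$ is non-positive on $(z,z+r_k)$ for each kink $z$ of $Q_k$ with $J(z)>0$. It is non-negative on $(z-r_k,z)$ for each kink with $J(z)<0$, and it vanishes elsewhere.
\end{lemma}

In particular, $Q=Q_0$ at the kinks of $Q_0$, near the ends of the edges and near the middle of each step. It follows that $\|f-f_0\|_\infty\le\eta$, that $f$ is non-constant, and that $f$ is constant near each vertex. Since $Q^{-1}$ is Lipschitz, $f$ has modulus $\omega$ on $G$.

\subsubsection{The equilibria}

\begin{lemma}\label{l:range}
For every $k$, the set $\N(f)$ contains all integers in $R_k:=\big[\frac{27L}{w_k},\frac{3L}{4r_k}\big]$.
\end{lemma}

\begin{proof}
Let $n\in R_k$ and $\theta:=3L/4n$, so that $r_k\le\theta\le w_k/36$. To each kink $z$ of $Q_k$, attach the mass interval $[z,z+2\theta]$ if $J(z)>0$, and $[z-2\theta,z]$ if $J(z)<0$. On this interval $Q_k$ is affine, and by Lemma \ref{l:sign} $Q=Q_k$ at its endpoints.

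In the first case, $Q\le Q_k$ on the left half and $Q=Q_k$ on the right half. In the second case, $Q=Q_k$ on the left half and $Q\ge Q_k$ on the right half. In both cases,
$$Q(u+\theta)-Q(u)\ge Q_k(u+\theta)-Q_k(u)$$
for $u$ in the left half. This is \eqref{e:bal}, so the interval is balanced.

Outside these intervals, $Q=Q_k$. The remaining pieces are therefore flat, with mass at least $w_k-4\theta\ge6\theta$. There are $\kappa\le3L/w_k\le n/9$ pieces in all. Since $L/2\theta=2n/3$ and $L/\theta=4n/3$, Lemma \ref{l:assemble} gives $n\in\N(f)$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{t:count}(ii)]
By \eqref{e:wk}, the ratio of the endpoints of $R_k$ tends to infinity, so $\N(f)$ has upper natural density $1$.

The intervals $R_j$ are disjoint because $w_{j+1}<r_j$. There is a constant $c$, depending only on $L$, such that
$$\sum_{n\in R_j,\ n\le N}\frac1n\ \ge\ \log\big(w_j\min\{N,1/r_j\}\big)-c .$$
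Let $1/r_k\le N<1/r_{k+1}$. Summing over $1\le j\le k+1$ and using \eqref{e:wk}, we find
$$h_f(N)\ge\log\Lambda_k+\max\{0,\log(Nw_{k+1})\}-O(k).$$

If the second inequality of \eqref{e:rk} is an equality at $r_{k+1}$, then $\Lambda(1/N)\le100(k+1)\Lambda_k$. If the first one is, then $m_k=8$ and $\Lambda(1/N)\le NJ_k=8Nw_{k+1}\Lambda_k$. In both cases,
$$h_f(N)\ge\log\Lambda(1/N)-O(k).$$
Finally, $\Lambda(1/N)\ge\Lambda_k\ge k!\,\Lambda_0$, so $k=o(\log\Lambda(1/N))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:cases}]
For (a), a positive step function satisfies Lemma \ref{l:assemble} with a fixed $\kappa$ and $\theta=3L/4n$ for all large $n$. The other case is Theorem \ref{t:count}(i). For (b), take $\omega(t)=t^\alpha$. For (c), take $\omega(t)=1/\log(1/t)$ on $(0,e^{-2}]$, extended by a constant.
\end{proof}

\subsection{A density with equilibria for all large $n$}\label{ss:cantor}

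\begin{proof}[Proof of Theorem \ref{t:cantor}]
\textbf{First step: the density.} Let $\rho_k:=10^{-k}\rho_0$ and
$$K:=\Big\{z+\sum_{k\ge0}\varepsilon_k\rho_k:\ \varepsilon_k\in\{0,1\}\Big\},$$
where $z$ and $\rho_0>0$ are chosen so that $K\subset(0,\lambda_e-\delta)$. Let $\gamma$ be the law of this sum when the $\varepsilon_k$ are independent fair bits. Define
$$Q(u):=u+\delta\,\gamma([0,u]),\qquad0\le u\le\lambda_e-\delta .$$
This is an increasing homeomorphism onto $[0,\lambda_e]$, and it is a translation on each component of the complement of the null set $K$. Hence $Z:=Q(K)$ is compact, nowhere dense and of measure $\delta$. The indicator function of $G\setminus Z$ has quantile function $Q$ on $e$. From now on we use the mass coordinate.

\medskip\noindent\textbf{Second step: balanced intervals.} Fixing $\varepsilon_0,\dots,\varepsilon_{k-1}$ defines one of the $2^k$ \emph{clusters of level $k$}. Such a cluster has diameter $\frac{10}9\rho_k$. It consists of two clusters of level $k+1$, its children, which are translates of each other by $\rho_k$. They are separated by a central hole of length $\frac89\rho_k$. The centers of distinct clusters of level $k$ are at least $10\rho_k$ apart.

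\emph{Claim: let $v$ be within $\frac49\rho_k$ of the center of a cluster of level $k$, and let $\theta\ge\rho_k$. If $[v-\theta,v+\theta]$ lies in the edge and meets no other cluster of level $k$, then it is balanced.}

Indeed, the interval contains the cluster. Let $u\in[v-\theta,v]$ and let $y$ belong to the left child, so that $y\le v\le y+\rho_k$. If $y\ge u$, then $y\in[u,u+\theta]$. If $y<u$, then $y+\rho_k\in[u,u+\theta]$. So $[u,u+\theta]$ carries at least half of the $\gamma$-measure of the cluster, which is \eqref{e:bal}.

\medskip\noindent\textbf{Third step: four scales for each level.} Take $\rho_k$ as the unit and the center of a cluster of level $k$ as the origin. Its children are centered at $\pm0.5$. We cover the cluster with intervals of mass $2\theta$ as follows.
\begin{center}
\begin{tabular}{c|c|l}
$\theta$ & centers & part between the two intervals\\\hline
$1$ & $0$ & (one interval only)\\
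$0.52$ & $\pm0.52$ & a point\\
$0.27$ & $\pm0.54$ & flat, of mass $0.54=2\theta$\\
$0.16$ & $\pm0.50$ & flat, of mass $0.68\ge4\theta$
\end{tabular}
\end{center}
In the first row, the Claim applies to the cluster itself. In the other rows it applies to each child, since $\theta\ge0.1$ and the center of the interval is within $0.04<\frac49\cdot0.1$ of the center of the child.

All these intervals lie within distance $1.04$ of the origin. The parts between different clusters of level $k$ are therefore flat, with mass at least $7.92\ge4\theta$. For large $k$, the two ends of $e$ and all the other edges are flat pieces of mass at least $6\theta$.

\medskip\noindent\textbf{Last step: counting.} For large $k$, Lemma \ref{l:assemble} applies at each of the four scales, with $\kappa=O(2^k)=o(1/\theta)$. Thus $\N(f)$ contains all integers in an interval
$$\Big[(1+o(1))\frac L{2\theta},\ (1-o(1))\frac L\theta\Big].$$
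The scales $\rho_k,\ 0.52\rho_k,\ 0.27\rho_k,\ 0.16\rho_k,\ \rho_{k+1},\dots$ decrease to $0$, and the ratio of two consecutive ones is at most $1.93<2$. So from some point on, consecutive intervals overlap, and they cover all large integers.
\end{proof}

\section{Annex}

\begin{proof}[Proof of Lemma \ref{l:sign}]
Fix $l$. Iterating \eqref{e:Qk}, we have for $k\le l$
$$Q_l(u)=Q_k(u)-\sum_{z\text{ kink of }Q_k}J(z)\,\psi_k\big(\sgn J(z)\cdot(u-z)\big),$$
where $\psi_l=0$ and, with the numbers $c_j$ of \eqref{e:cj},
$$\psi_k(t)=\varphi_k(t)+\sum_{j=0}^{m_k}c_j\,\psi_{k+1}\big(\sgn c_j\cdot(t-jw_{k+1})\big).$$
We show by downward induction on $k$ that $\psi_k$ vanishes outside $(0,r_k)$ and that $0\le\psi_k(t)\le t$ on $[0,r_k]$. The lemma follows by letting $l\to\infty$.

Write $r=r_k$, $m=m_k$, $w=w_{k+1}$ and $r'=r_{k+1}\le w/20$. We have $0\le\varphi_k(t)\le t$ on $[0,r]$. The terms of the sum have disjoint supports. Since $c_0>0$ and $c_m<0$, the first term is supported in $[0,r']$ and the last in $[r-r',r]$. Outside the supports, $\psi_k=\varphi_k$ and there is nothing to prove. Three cases remain.

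\emph{Case $j=0$.} On $[0,r']$,
$$\psi_k(t)=(1-c_0)t+c_0\psi_{k+1}(t)\in[0,t].$$

\emph{Case $j=m$.} On $[r-r',r]$,
$$\psi_k(t)=|c_m|\big(r-t-\psi_{k+1}(r-t)\big)\in[0,\varphi_k(t)].$$

\emph{Case $0<j<m$.} At $s=j/m$, we have $s(1-s)^2\ge1/2m^2$ and $s-s(1-s)^2\ge1/m^2$. The functions $\varphi_k(t)$ and $t-\varphi_k(t)$ are non-negative on $[0,r]$ and affine between multiples of $w$. So both are at least $r/4m^2=w/4m$ within distance $w/2$ of $jw$. The $j$-th term is supported in that range, and its absolute value is at most $4r'/m\le w/5m$. Hence $0\le\psi_k(t)\le t$ there as well.
\end{proof}

\end{document}
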